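# The mobility edge of the random graph Laplacian near the percolation threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Laplacian on the percolating cluster of the random graph with mean connectivity $2c=1+\varepsilon$, in the limit of infinite size and for small $\varepsilon>0$. We prove that its continuous spectrum is nonempty and ends at a mobility edge of order $\varepsilon^3$. Above a constant multiple of $\varepsilon^3$ the spectrum is pure point, with localisation length at most of order $\max(1,\Omega^{-1/3})$ at eigenvalue $\Omega$. Below the edge there is absolutely continuous spectrum, and extended states make up a fraction of order $\varepsilon^2$ of the states of the cluster. A sum rule connects the two regimes: decay above the edge forces delocalisation below it.

---

Diffusion on a random network, its scalar vibrations and the Rouse dynamics of a gel are all governed by the graph Laplacian, $(\Gamma\phi)(x)=\sum_{y\sim x}(\phi(x)-\phi(y))$. The simplest network with a percolation transition has $N$ nodes, each pair being linked independently with probability $2c/N$. For $c>1/2$ it contains a percolating cluster. Aspelmeier and Zippelius [1] separated the density of states of this cluster from that of the finite clusters and asked whether it has a mobility edge. They found evidence of discrete eigenvalues throughout the spectrum, which would rule out a threshold with only extended states on one side. This leaves open whether extended states exist close to $c=1/2$, where they end, and how many there are.

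The density of states obeys an integral equation [2] and has Lifshitz tails on both sides of the threshold [3,4]. Mobility edges have been located numerically [5]. Scaling theory predicts a crossover from phonons to localised fractons [6,7], which in mean field lies at eigenvalues of order $(2c-1)^3$. Rigorous work on the spectral type has concentrated on the adjacency matrix. Its limiting operator has absolutely continuous spectrum at large connectivity [8]. Its averaged spectral measure has a continuous [9], and even an absolutely continuous [10], part for all $c>1/2$, but the averaged measure does not distinguish localised from extended states. Indeed, for bond percolation on a regular tree, Becker and Oltman [11] proved that the adjacency operator has no absolutely continuous spectrum just above the threshold. For the Anderson model on a regular tree, with potentials that have a density, Aizenman and Warzel [12] found a resonant mechanism of delocalisation, and Aggarwal and Lopatto [13] established mobility edges at large degree.

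Here we determine the critical exponents of the mobility edge and of the number of extended states. We first show that dangling trees reflect waves on the length scale $\Omega^{-1/3}$, and deduce pure point spectrum when this length is small compared with the distance $1/\varepsilon$ between branch points of the backbone. We then combine this decay with current conservation at $\Omega=0$ in a sum rule. It shows that the resonance condition of [12] is met at eigenvalues of order $\varepsilon^3$. Finally we construct the resonances for the purely discrete disorder of the graph, with bounds uniform in $\varepsilon$.

**Model and symmetry**: Put $d=2c=1+\varepsilon$, where $\varepsilon>0$ is smaller than an absolute constant. The letter $K$ denotes positive absolute constants that may change from line to line, and $\mathbb H$ is the upper half-plane.

As $N\to\infty$ the graph converges locally to the Galton–Watson tree $T$ with root $o$ and Poisson$(d)$ offspring. The percolating cluster corresponds to the event $|T|=\infty$, whose probability $Q$ is the positive solution of $1-Q=e^{-dQ}$. With $c^*$ the dual connectivity of [1],
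$$Q\le2\varepsilon,\qquad Q=2\varepsilon+O(\varepsilon^2),\qquad 2c^*=d(1-Q)=1-\varepsilon+O(\varepsilon^2).$$
We write $|x|$ for the distance from $o$. The number $Z_n$ of vertices with $|x|=n$ satisfies $\mathbb EZ_n^2\le(n+1)d^{2n}$.

Let $T^{(n)}$ be a path $x_0,\dots,x_n$ with independent copies $T_0,\dots,T_n$ of $T$ rooted at its vertices. The many-to-one formula for Poisson trees states that, for $F\ge0$,
$$\mathbb E\sum_{|x|=n}F(T,o,x)=d^n\,\mathbb EF(T^{(n)},x_0,x_n).\tag{1}$$
The law of $T^{(n)}$ is symmetric under reversal of the path.

**Density of states**: On a locally finite graph, $\Gamma$ is essentially self-adjoint on the finitely supported functions [14]. Let $G=(\Gamma-z)^{-1}$ with $z=\Omega+i\eta$, and let $\mu$ be the spectral measure of $\delta_o$ on $T$. The empirical eigenvalue distribution of the finite graph converges weakly in probability to $D=\mathbb E\mu$ [15,4].

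We identify the nonlocalised part of the integrated density of states in [1] with the continuous spectrum of the infinite tree:
$$\Delta_{\rm nonloc}(\Omega)=\mathbb E\big[\mu_{\rm cont}([0,\Omega])\,\big|\,|T|=\infty\big].$$
The *mobility edge* $\Omega_0$ is the infimum of all $\Omega\ge0$ with $\Delta_{\rm nonloc}(\Omega)=\Delta_{\rm nonloc}(\infty)$. This definition is unaffected by embedded discrete eigenvalues. Let $\mathcal E$ be the set of $\Omega$ at which the absolutely continuous density $\pi^{-1}\operatorname{Im}G(o,o;\Omega+i0)$ is positive almost surely on $|T|=\infty$.

**Theorem.** *There are absolute constants $a,A,\gamma,\varepsilon_0>0$ such that the following holds for $0<\varepsilon<\varepsilon_0$.*

*(i) The mobility edge and the fraction of extended states satisfy*
$$a\varepsilon^3\le\Omega_0\le A\varepsilon^3,\qquad a\varepsilon^2\le\Delta_{\rm nonloc}(\infty)\le A\varepsilon^2.$$
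*Both statements remain true if $\mu_{\rm cont}$ is replaced by the absolutely continuous part of $\mu$. Almost surely on $|T|=\infty$, there is absolutely continuous spectrum in $[a\varepsilon^3,\varepsilon^3]$.*

*(ii) Almost surely $\Gamma$ has pure point spectrum in $(A\varepsilon^3,\infty)$. For each eigenvalue $\Omega$ there, the eigenprojection obeys*
$$\sum_{|x|=n}|\Pi_\Omega(o,x)|=O\big(e^{-\gamma n\min(1,\Omega^{1/3})}\big)\qquad(n\to\infty).$$

*(iii) For every $b\in(0,1)$ and all $\varepsilon$ below a threshold depending on $b$,*
$$\int_{[b\varepsilon^3,\,\varepsilon^3]\setminus\mathcal E}\frac{d\Omega}{\Omega}\le A.$$

We call $d\Omega/\Omega$ the logarithmic measure. The interval in (iii) has logarithmic measure $\log(1/b)$, while $A$ does not depend on $b$.

We shall repeatedly use Kolmogorov's inequality: for a complex measure $\nu$ of total variation $\|\nu\|$ and any $\eta\ge0$,
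$$\Big|\Big\{\Omega:\Big|\int\frac{\nu(dt)}{t-\Omega-i\eta}\Big|>y\Big\}\Big|\le\frac{K\|\nu\|}{y}.\tag{2}$$
For this and for the standard spectral theory used below, see [16].

**Transfer matrices**: For a rooted tree put $m=-1/G(o,o)$ and $\psi=G(\cdot,o)/G(o,o)$. Let $m_v$ be the value of $m$ for the subtree of descendants of $v$. With $w$ running over the children of $v$,
$$m_v=z+\sum_w\frac{m_w}{1-m_w},\qquad\psi(w)=\frac{\psi(v)}{1-m_w}.\tag{3}$$
In particular $\operatorname{Im}m_v\ge\eta$. On $T^{(n)}$ let $s_k$ be the value of $m$ for $T_k$. Choose a unit of length $\ell\ge1$ and set
$$U(s)=\begin{pmatrix}1&s\\0&1\end{pmatrix},\qquad V(t)=\begin{pmatrix}1&0\\-t&1\end{pmatrix},\qquad g_n=\prod_{k=0}^{n-1}U(\ell s_k)V(1/\ell).$$
Matrices act as Möbius maps, and (3) gives $\ell m_{x_0}=g_n(\ell s_n)$. If $\Gamma_n$ is the Laplacian of the bare path, then
$$P_n(p,q):=(1,p)\,g_n\binom q1=-\ell\det\big[\Gamma_n-\operatorname{diag}(s_0+p/\ell,s_1,\dots,s_{n-1},q/\ell)\big].\tag{4}$$
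For $q=\ell s_n$ this equals $(\ell m_{x_0}+p)/\psi(x_n)$.

Each $g_n$ belongs to the closed semigroup $\mathcal S$ of complex matrices of determinant one that do not decrease the current $\operatorname{Im}(u_1\bar u_2)$ of any $u\in\mathbb C^2$. Consequently the transmission amplitude
$$\tau_n(p,q)=\frac{2\sqrt{\operatorname{Im}p\,\operatorname{Im}q}}{|P_n(p,q)|},\qquad p,q\in\mathbb H,$$
is at most $1$. A change of $\ell$ only rescales $p$ and $q$ in $\tau_n$.

**Dangling trees**: Call a finite rooted tree $B$ *tame* if $|B|\le\ell^2$ and $H:=\sum_{v\in B}|v|\le\ell^3/20$. Let $\Gamma'$ be its Laplacian with the row and column of the root deleted. The diagonal entries of $\Gamma'^{-1}$ are the resistances $|v|$, so $\|\Gamma'^{-1}\|\le H$. Summing $(\Gamma-z)\psi=-m\delta_o$ over $B$ gives
$$m=z\sum_v\psi(v)=z|B|+z^2\langle1,(\Gamma'-z)^{-1}1\rangle.$$
Hence a tame tree acts as a point mass:
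$$\big|m-z|B|\big|\le|z||B|/19\qquad\text{for }|z|\le\ell^{-3}.\tag{5}$$
Put $\hat s_k=\operatorname{Re}s_k+\xi_k\operatorname{Im}s_k$, with independent standard Cauchy variables $\xi_k$. For a tame tree and real $z\in(0,\ell^{-3}]$ we have $\hat s_k=s_k>0$.

**Lemma 1.** *There is $\alpha_*>0$ with the following property. Given $\alpha\in(0,\alpha_*]$ and $t,\theta>0$, there are $p_0,\ell_0>0$ such that, whenever $\ell_0\le\ell\le1/\varepsilon$, $0<|z|\le\ell^{-3}$ and $\Omega,\eta\ge0$, a stretch of $\lceil t\ell\rceil$ trees $T_k$ has each of the following properties with probability at least $p_0$.*

- Light: *all trees are tame and $\sum_k\ell|\hat s_k|\le\theta$.*
- Loaded: *all trees are tame, one has $\ell\hat s_k\in\alpha|z|\ell^3[\frac12,5]$, and the sum of $\ell|\hat s_k|$ over the others is at most $\theta$.*

*Proof.* The probability $\mathbb P(|T|=k)=e^{-dk}(dk)^{k-1}/k!$ is at most $Kk^{-3/2}$, and at least $k^{-3/2}/K$ for $k\le\varepsilon^{-2}$. Given its size $k$, the tree has the shape of a uniform rooted labelled tree, for which $\mathbb EH\le Kk^{3/2}$ [17].

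For $\kappa\in(0,1)$ call a tame tree *small* if its size is at most $\kappa^2\ell^2$. These facts and (5) give
$$\mathbb P(T\text{ is not small})\le\frac K{\kappa\ell},\qquad\mathbb E\big[|\ell\hat s|^{3/4};\,T\text{ small}\big]\le\frac{K\sqrt\kappa}{\ell}.$$
For large $\ell$, all trees of the stretch are therefore small with probability at least $e^{-Kt/\kappa}$. Conditionally on this, $\mathbb E\sum|\ell\hat s_k|^{3/4}\le Kt\sqrt\kappa$. For small $\kappa$ the sum is at most $\theta^{3/4}$ with conditional probability at least $1/2$, and then the stretch is light.

If $\alpha_*$ is small, a given tree is tame, has size in $[\alpha\ell^2,2\alpha\ell^2]$ and has $\xi_k\in[1,2]$ with probability at least $1/(K\ell)$. By (5), its $\ell\hat s_k$ then lies in the required interval. Require the other trees to be small and light, with $\kappa^2<\alpha$. The events for the $\lceil t\ell\rceil$ positions of the large tree are disjoint, and we add their probabilities. ∎

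Let $\hat g_n$ be $g_n$ with $\hat s_k$ in place of $s_k$. For small $\theta$ and large $\ell$, the matrix $\hat g$ of a light stretch is as close as we wish to $V(t)$. If $t$ is also small, that of a loaded stretch is as close as we wish to $U(\beta)$, where $\beta$ is the exceptional value $\ell\hat s_k$. We also note that
$$|q|\ge\delta\quad\Longrightarrow\quad|V(\pm2/\delta)\,q|\le\delta.\tag{6}$$

The next estimate rests on a spectral gap for random Möbius maps, an idea used in [18,11]. The point here is its dependence on $z$.

**Lemma 2.** *There is an absolute constant $\gamma_0>0$ such that, for $\Omega\ge0$, $\eta>0$, $|z|\ge\varepsilon^3$ and all $p,q\in\mathbb H$,*
$$\mathbb E\,\tau_n(p,q)\le K\exp\big(-\gamma_0n\min(1,|z|^{1/3})\big).$$

*Proof.* The function $1/P_n$ is bounded and analytic in each $s_k\in\mathbb H$. By the Poisson formula, replacing $g_n$ by the real matrix $\hat g_n$ can only increase $\mathbb E\tau_n$.

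Let $\Pi$ be the unitary representation of $SL_2(\mathbb R)$ on $L^2(\mathbb R)$ given by $(\Pi(g)\phi)(gt)\,|g'(t)|^{1/2}=\phi(t)$. The unit vectors $k_q(t)=(\operatorname{Im}q/\pi)^{1/2}|t-q|^{-1}$ satisfy $\Pi(g)k_q=k_{gq}$. Since $\int dt/((t-q')(t+p))=2\pi i/(q'+p)$, the transmission amplitude of a real matrix $g$ is at most $\langle k_{-\bar p},\Pi(g)k_q\rangle$. Thus $\mathbb E\tau_n\le\|\mathbb E\Pi(\hat g_n)\|$. By independence it suffices to find a block of length at most $K\max(1,|z|^{-1/3})$ whose matrix $h$ has $\|\mathbb E\Pi(h)\|\le1-1/K$.

We use Powers' averaging argument [19]. Let $I_1^-,\dots,I_5^-$ be disjoint sets, and likewise $I_1^+,\dots,I_5^+$. Say that $h$ has *type* $i$ if it maps the complement of $I_i^-$ into $I_i^+$. For such $h$ and unit vectors $\phi,\phi'$,
$$|\langle\phi',\Pi(h)\phi\rangle|\le\|1_{I_i^-}\phi\|+\|1_{I_i^+}\phi'\|.$$
The sum of the right side over $i$ is at most $2\sqrt5<5$. If each type has probability at least $p_1$, it follows that $\|\mathbb E\Pi(h)\|\le1-p_1(5-2\sqrt5)/5$. It remains to produce the five types.

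Suppose first that $\ell=|z|^{-1/3}$ exceeds a large absolute constant. Put $\alpha_i=100^{-i}\alpha_*$, $\delta=\alpha_5/8$ and $I_i^\pm=\pm[\alpha_i/4,6\alpha_i]$. Form the block from a short loaded stretch, a light stretch with $t=2/\delta$, and another short loaded stretch. By Lemma 1, with probability at least $1/K$ its matrix is close to $U(\beta)V(2/\delta)U(\beta')$ with $\beta,\beta'\in[\alpha_i/2,5\alpha_i]$. By (6) it then has type $i$.

Otherwise $|z|\ge1/K$, and we take $\ell=1$. A star with $j$ leaves has $m=z+jz/(1-z)$. So there are five stars of bounded size whose values of $m$ are at mutual distance at least $10$. Either one of these values has imaginary part at least $1$, or their real parts are at mutual distance at least $9$. Use $\xi\in[4i,4i+1]$ in the first case and $|\xi|\le1$ in the second. In both cases we obtain five sets $B_i\subset\mathbb R$ at mutual distance at least $3$ with $\mathbb P(\hat s\in B_i)\ge1/K$.

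The map $V(1)$ sends the complement of $[0,2]$ into $[-2,0]$. Hence $U(\hat s_0)V(1)U(\hat s_1)$ has type $i$ when $\hat s_0,\hat s_1\in B_i$, with $I_i^-=[0,2]-B_i$ and $I_i^+=B_i+[-2,0]$. The last factor $V(1)$ of $\hat g_2$ does not affect the norm. ∎

**Localised regime**: Lemma 2 holds at fixed $z$. The usual passage to pure point spectrum needs spectral averaging or Hölder continuity of the density of states, and neither is available, since the disorder is discrete and $D$ has atoms. We use instead a weak regularity property that comes from integrality, in the spirit of Lück [20].

Let $\lambda_i$ be the Laplacian eigenvalues of the finite graph. The product of the nonzero eigenvalues of the integer matrix $\Gamma\otimes1-1\otimes\Gamma$ is a nonzero integer. Therefore
$$\sum_{\lambda_i\ne\lambda_j}\log^+\frac1{|\lambda_i-\lambda_j|}\le\sum_{i,j}(\lambda_i+\lambda_j)=2N\operatorname{Tr}\Gamma.$$
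By lower semicontinuity, $\iint_{s\ne t}\log^+|s-t|^{-1}D(ds)D(dt)\le2d$. So $D$-almost every positive $\Omega$ is either an atom of $D$ or belongs to one of countably many compact sets
$$S=\Big\{\Omega\in[\Omega_1,2\Omega_1]:\int\log^+|\Omega-t|^{-1}D(dt)\le M\Big\}.$$
For $\Omega\in S$ and $0<r<1$,
$$D([\Omega-r,\Omega+r])\le M/\log(1/r).\tag{7}$$

Fix such a set, with $\Omega_1\ge2\varepsilon^3$, and let $S_\eta$ be its closed $\eta$-neighbourhood. Put $\gamma_S=\gamma_0\min(1,(\Omega_1/2)^{1/3})$ and $\eta_1=\min(1,\Omega_1)/8$. Constants $K_S$ may depend on $\varepsilon,\Omega_1,M$.

**Lemma 3.** *On $T^{(n)}$ let $X(z)=\operatorname{Im}z\,|G(x_0,x_n;z)|$. For all $0<\eta\le\eta_1$,*
$$\mathbb E\sup_{\Omega\in S_\eta}X(\Omega+i\eta)\le K_S\,e^{-\gamma_Sn/31}.$$

*Proof.* Since $X\le1$, we may take $n$ large. Deleting a middle edge $\{l,r\}$ of the path leaves independent trees $L\ni x_0,l$ and $R\ni r,x_n$. Put
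$$f_L=G_L(x_0,l),\qquad f_R=G_R(r,x_n),\qquad F=1+G_L(l,l)+G_R(r,r).$$
Restoring the edge is a perturbation of rank one, so
$$G(x_0,x_n)=f_Lf_R/F,\qquad G(x_n,x_n)=G_R(x_n,x_n)-f_R^2/F.\tag{8}$$
Apply Lemma 2 to $R$ with $\ell=1$, $p=-1/\zeta$ and $q=s_n$. For $\operatorname{Re}z\ge\Omega_1/2$ and every $\zeta\in\mathbb H$ this gives
$$\mathbb E\,\frac{\sqrt{\operatorname{Im}z\,\operatorname{Im}\zeta}\;|f_R|}{|\zeta+G_R(r,r)|}\le\beta:=Ke^{-\gamma_Sn/2},\tag{9}$$
and the random variable on the left is at most $1$. Take $\zeta=1+G_L(l,l)$ and use $\operatorname{Im}z\,|f_L|^2\le\operatorname{Im}\zeta$. Together with the mirror image argument, this yields
$$\mathbb E[X\mid L]\le\beta,\qquad\mathbb E[X\mid R]\le\beta.\tag{10}$$

Define
$$u_L=\operatorname{Im}z\operatorname{Im}G_L(x_0,x_0),\qquad u_R=\operatorname{Im}z\operatorname{Im}G_R(x_n,x_n),\qquad u=\operatorname{Im}z\operatorname{Im}G(x_n,x_n),$$
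and $W=u_L+u_R+(\operatorname{Im}z/\eta_1)^2$. All four functions increase with $\operatorname{Im}z$. Each is $\operatorname{Im}z$ times a positive harmonic function, so Harnack's inequality applies. The integrals of $u_L$ and $u_R$ over a horizontal line equal $\pi\operatorname{Im}z$.

*Step 1: a large value of $X$ is detected by one half.* Suppose $X(z)\ge\delta$ at $z=\Omega+i\eta$, with $\Omega\in S_\eta$. Let $\eta'$ be the least number $\ge\eta$ for which $z'=\Omega+i\eta'$ has $W(z')\ge\delta^2/16$. Then $\eta'\le\eta_1$, and we claim that $X(z')\ge\delta/2$.

We may assume $\eta'>\eta$, so that $u_L(z'),u_R(z')\le\delta^2/16$. Both $\|G_L(z)\delta_l\|^2$ and $|f_R(z)|^2$ are at most $|F(z)|/\eta$. By (8), $\delta\le|f_L(z)|(\eta/|F(z)|)^{1/2}$, and hence $\|G_L(z)\delta_l\|\le|f_L(z)|/\delta$. The resolvent identity now gives
$$|f_L(z')-f_L(z)|\le u_L(z')^{1/2}\,\|G_L(z)\delta_l\|\le|f_L(z)|/4.$$
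The same holds for $f_R$. Since $F$ maps $\mathbb H$ to itself, $|F'|\le|F|/\operatorname{Im}z$, so $|F(z')|/\eta'\le|F(z)|/\eta$. Thus $X(z')\ge\frac9{16}X(z)$, which proves the claim.

Now choose $\delta=\beta^{1/15}$ and $\eta_0=\exp(-\beta^{-2/3})$.

*Step 2: the case $\eta'\ge\eta_0$.* On the disc of radius $\eta'/2$ about $z'$, use Harnack's inequality for $W$ and subharmonicity of $|G(x_0,x_n)|$. This gives
$$\delta^3\le K\int_{\eta_0/2}^{2\eta_1}\int_{\Omega_1/2}^{3\Omega_1}(WX)(t+iy)\,\frac{dt\,dy}{y^2}.$$
By (10), $\mathbb E[WX]\le\beta\,\mathbb EW$. So this case occurs, for some $\Omega$, with probability at most $K_S\delta^{-3}\beta\log(1/\eta_0)=K_S\delta^{-3}\beta^{1/3}$.

*Step 3: the case $\eta'<\eta_0$.* At $\Omega+i\eta_0$ we have $W\ge\delta^2/16$, and for large $n$ the last term of $W$ is at most $\delta^2/32$. By symmetry it suffices to treat the case $u_L\ge\delta^2/64$. Since $u(z)\ge X(z)^2$, we also have $u\ge\delta^2$ at this point. Harnack's inequality gives
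$$\delta^4\le\frac K{\eta_0}\int_{S_{2\eta_0}}(u_Lu)(t+i\eta_0)\,dt.\tag{11}$$
By (8), $u\le u_R+\eta_0|f_R|^2/|F|$ on this line. For $t\in S_{2\eta_0}$, reversal symmetry, (1), the Cauchy–Schwarz inequality and (7) give
$$\mathbb Eu_R\le\sqrt{n+1}\,\Big(\int\frac{\eta_0^2\,D(ds)}{(s-t)^2+\eta_0^2}\Big)^{1/2}\le K_S\sqrt n\,\beta^{1/3}.$$
For the second term put $Y=1+2/\eta_0$. Clearly $|F|\le Y$. Also $1/F=1-\langle\delta_l-\delta_r,G(\delta_l-\delta_r)\rangle$, so $|F|\ge1/Y$. Integration over $h\in[|F|,2|F|]$ then shows that
$$\frac{\eta_0|f_R|^2}{|F|}\le6\int_{1/Y}^{2Y}\frac{\eta_0h\,|f_R|^2}{|F+ih|^2}\,\frac{dh}h.$$
By (9) with $\zeta=1+G_L(l,l)+ih$, the expectation of the right side given $L$ is at most $K\beta\log Y\le K\beta^{1/3}$. Hence (11) has probability at most $K_S\sqrt n\,\delta^{-4}\beta^{1/3}$.

Altogether $\mathbb E\sup X\le\delta+K_S\sqrt n\,\delta^{-4}\beta^{1/3}\le K_S\sqrt n\,\beta^{1/15}$. ∎

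*Proof of part (ii).* If $A$ is large, $\varepsilon$ is small and $\Omega_1\ge A\varepsilon^3$, then $\gamma_S\ge62\varepsilon$. Lemma 3 and (1) give
$$\mathbb E\sum_{|x|=n}\sup_{\Omega\in S_\eta}\eta|G(o,x;\Omega+i\eta)|\le K_Se^{-\gamma_Sn/62}.\tag{12}$$
For a set $\Lambda$ of vertices define
$$N_\eta(\phi,\Lambda)^2=\frac\eta\pi\int_{S_\eta}\|1_\Lambda G\phi\|^2\,d\Omega\ \le\ 2\eta\int_0^\infty e^{-2\eta t}\|1_\Lambda e^{-it\Gamma}\phi\|^2dt,$$
and let $\Lambda_n=\{|x|>n\}$. By (2), $\int_{S_\eta}|G(o,x)|^2d\Omega\le K\sup_{S_\eta}|G(o,x)|$. So (12) shows that $\mathbb EN_\eta(\delta_o,\Lambda_n)^2\to0$ as $n\to\infty$, uniformly in $\eta$.

Split $\delta_o=\phi_{\rm cont}+\phi_{\rm pp}$ according to spectral type. The spectral theorem gives $N_\eta(\phi_{\rm cont},T)^2\ge\mu_{\rm cont}(S)/2$. By the RAGE theorem, $N_\eta(\phi_{\rm cont},T\setminus\Lambda_n)\to0$ as $\eta\to0$, and $\sup_\eta N_\eta(\phi_{\rm pp},\Lambda_n)\to0$ as $n\to\infty$. Therefore
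$$\mu_{\rm cont}(S)\le2\liminf_{n\to\infty}\liminf_{\eta\to0}N_\eta(\delta_o,\Lambda_n)^2,$$
which vanishes almost surely by Fatou's lemma. The atoms of $D$ form a countable set, and a $D$-null set is almost surely $\mu$-null. Hence $\mu_{\rm cont}((A\varepsilon^3,\infty))=0$ almost surely. By (1) and reversal symmetry, the same holds for the spectral measure of every vertex.

Finally, $|\Pi_\Omega(o,x)|=\lim_{\eta\to0}\eta|G(o,x;\Omega+i\eta)|$. If $\Pi_\Omega\delta_o\ne0$, then $\Omega$ is an atom of $\mu$, so almost surely it lies in one of the sets $S$ or is an atom of $D$. The decay follows from Fatou's lemma and the Borel–Cantelli lemma, using (12) in the first case and (10) in the second. ∎

**Sum rule**: We now turn to small eigenvalues. Values at $z=0$ are limits from the negative axis. The number $C=-m(0)$ is the electrical conductance from the root to infinity, and $\psi$ is the voltage.

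On $T^{(k)}$ let $\psi_k(y)$ be the voltage at $x_k$ when $x_0$ is held at voltage $1$ and $T_k$ is replaced by a conductance $y$ to ground. It depends only on $T_1,\dots,T_{k-1}$. Its reciprocal is affine in $y$ with nonnegative coefficients, so $\psi_k(y)$ decreases and $y\psi_k(y)$ increases with $y$.

**Lemma 4.** *We have $\mathbb E[1/C\mid|T|=\infty]\le K/\varepsilon$ and $\mathbb EC\le2\varepsilon^2$. There is $\sigma=\varepsilon/K\le\varepsilon$ with $\mathbb P(C>\sigma)\ge3\varepsilon/2$. Moreover,*
$$d^n\,\mathbb E\psi_n(0)\le K,\qquad\mathbb E\,m'(0)\le K/\varepsilon.\tag{13}$$

*Proof.* The vertices with infinitely many descendants form a leafless Galton–Watson tree in which a vertex has exactly one child with probability $2c^*$. The unit flow that splits equally at each of its vertices has mean energy at most $(c^*+1/2)^n$ in generation $n$. Thomson's principle gives the first bound, and Markov's inequality then gives $\sigma$.

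By (3), $\mathbb EC=d\,\mathbb E[C/(1+C)]$. Jensen's inequality, conditionally on $|T|=\infty$, yields $\mathbb EC\le\varepsilon Q\le2\varepsilon^2$.

Iterating (3) at $z=0$ gives the balance of current and of energy,
$$\sum_{|x|=k}\psi(x)C_x=C_o,\qquad\sum_{x\ne o}\psi(x)^2C_x^2\le C_o.\tag{14}$$
Take expectations with (1) and keep only the terms with $C_x>\sigma$. This gives
$$d^k\,\mathbb E\psi_k(\sigma)\le K,\qquad\sum_{k\ge1}d^k\,\mathbb E\psi_k(\sigma)^2\le K/\varepsilon.$$
Let $k$ be the last index in $[1,n-1]$ for which $T_k$ has conductance above $\sigma$. Then $\psi_n(0)\le\psi_k(\sigma)$. If there is no such index, use $\psi_n(0)\le1$. With $r=d\,\mathbb P(C\le\sigma)\le1-\varepsilon/2$ we obtain, for $n\ge1$ and $j=1,2$,
$$d^n\,\mathbb E\psi_n(0)^j\le2r^{n-1}+4\varepsilon\sum_{k=1}^{n-1}r^{n-1-k}d^k\,\mathbb E\psi_k(\sigma)^j.$$
The case $j=1$ is the first part of (13). For the second, sum the case $j=2$ over $n$ and use $\mathbb Em'(0)=\mathbb E\sum_x\psi(x)^2\le\sum_nd^n\,\mathbb E\psi_n(0)^2$. ∎

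From now on $\ell=1/\varepsilon$ and $z=\varepsilon^3\omega$. By current conservation, the total amplitude $d^n\mathbb E\|g_n\|^{-1}$ is marginal at $\omega=0$. By Lemma 2 it decays for large $|\omega|$. We show that analyticity forces it to grow in between. Harmonicity of the Lyapunov exponent is used for a related purpose in [12].

**Lemma 5.** *There are absolute constants $\gamma_1,K_0>0$ such that, for $0<b<1$ and $n\ge K/\varepsilon$,*
$$\limsup_{\eta\downarrow0}\,d^n\,\mathbb E\|g_n(\Omega+i\eta)\|^{-1}\ge\exp(\gamma_1bn\varepsilon-K/b)\tag{15}$$
*for all $\Omega\in[b\varepsilon^3,\varepsilon^3]$ outside a set of logarithmic measure at most $K_0$.*

*Proof.* Ground both ends of the path through a conductance $\varepsilon$, and put
$$\mathcal G=\varepsilon\big[\Gamma_n-\operatorname{diag}(s_0-\varepsilon,s_1,\dots,s_{n-1},-\varepsilon)\big]^{-1}.$$
Let $\mathcal G^\partial$ be its $2\times2$ block for the two ends. By (4),
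$$\mathcal G_{0n}=-\frac1{P_n(-1,-1)},\qquad\frac{P_n(p,q)}{P_n(-1,-1)}=\det\big[1-\operatorname{diag}(p+1,q+1)\,\mathcal G^\partial\big].$$
The entries of $g_n$ are the coefficients of $P_n$, so
$$\|g_n\|\,|\mathcal G_{0n}|\le K(1+\|\mathcal G^\partial\|)^2.\tag{16}$$

A *Stieltjes function* $f$ is analytic off $[0,\infty)$, positive on the negative axis, and has $\operatorname{Im}f\ge0$ on $\mathbb H$. If $f(0)<\infty$, it has the representations [21]
$$f(\omega)=\int_{(0,\infty]}\frac{t\,\varrho(dt)}{t-\omega},\qquad\log\frac{f(\omega)}{f(0)}=\int_0^\infty\varphi(t)\Big(\frac1{t-\omega}-\frac1t\Big)dt,\tag{17}$$
where $\varrho$ is a positive measure of mass $f(0)$ and $0\le\varphi\le1$.

For a real unit vector $v$, the function $\langle v,\mathcal G^\partial v\rangle$ is Stieltjes, and the grounding makes it at most $1$ at $\omega=0$. Use polarisation and the first representation, splitting the integral at $t=2$ and applying (2) for the second bound below. For all $y>0$ we get
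$$\|\mathcal G^\partial(iy)\|\le K,\qquad\int_0^1\log\big(1+\|\mathcal G^\partial(\omega+iy)\|\big)\,d\omega\le K.\tag{18}$$

*Step 1: normalisation.* We claim that $\mathcal Z:=d^n\,\mathbb E\mathcal G_{0n}(0)\ge1/K$. At $z=0$ put $\chi(y)=-1/P_n(-1,-y/\varepsilon)$, so that $\chi(\varepsilon)=\mathcal G_{0n}(0)$. Again $1/\chi$ is affine with nonnegative coefficients, which gives $y\chi(y)\le(y+\varepsilon)\chi(\varepsilon)$. On $T^{(n)}$ we have $\chi(C_{x_n})=\varepsilon\psi(x_n)/(\varepsilon+C_{x_0})$. By (1), (14) and Lemma 4,
$$\frac{\varepsilon^2}K\le\mathbb E\frac{\varepsilon C}{\varepsilon+C}=d^n\,\mathbb E[C_{x_n}\chi(C_{x_n})]\le\mathcal Z\,\mathbb E[C+\varepsilon;\,C>0]\le4\varepsilon^2\mathcal Z.$$
This proves the claim. Let $\mathbb E^*$ denote expectation with the probability density $d^n\mathcal G_{0n}(0)/\mathcal Z$.

*Step 2: the sum rule.* The entry $\mathcal G_{0n}$ is a product of $n+1$ Stieltjes functions. Up to the factor $\varepsilon$, these are the first diagonal entries of the inverses of the trailing principal submatrices in the definition of $\mathcal G$. By (17),
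$$\Phi(\omega):=\mathbb E^*\log\frac{\mathcal G_{0n}(\omega)}{\mathcal G_{0n}(0)}=n\varepsilon\,\omega\int_0^\infty\frac{t\,\nu(dt)}{t-\omega}\tag{19}$$
with a positive measure $\nu$ of mass $\Phi'(0)/(n\varepsilon)$. Taking the expectation is legitimate once this mass is finite, which we now verify. We have
$$\partial_z\mathcal G_{0n}=\varepsilon^{-1}\sum_{k<n}\mathcal G_{0k}\,s_k'\,\mathcal G_{kn}.$$
At $z=0$, $\mathcal G_{0k}\le\psi_k(0)$. Similarly $\mathcal G_{kn}$ is bounded by a copy of $\psi_{n-k}(0)$ that depends only on $T_{k+1},\dots,T_{n-1}$. These two bounds and $s_k'$ are independent. By (13), $d^n\,\mathbb E\,\partial_z\mathcal G_{0n}(0)\le Kn\varepsilon^{-2}$. Since $\partial_\omega=\varepsilon^3\partial_z$, we conclude that $\|\nu\|\le K_1$ for an absolute constant $K_1\ge1$.

*Step 3: decay gives $\nu$ mass away from zero.* Fix an absolute constant $y\ge1$ with $\gamma_0y^{1/3}\ge3$. At $\omega=iy$, (16) and (18) give $|\mathcal G_{0n}|\le K/\|g_n\|\le K\tau_n(i,i)$. By Jensen's inequality and Lemma 2,
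$$\operatorname{Re}\Phi(iy)\le\log\big(d^n\,\mathbb E|\mathcal G_{0n}(iy)|/\mathcal Z\big)\le K-2n\varepsilon\le-n\varepsilon.$$
Then (19) implies $\int\min(t,y)\,\nu(dt)\ge1$. With $t_0=1/(2K_1)$ it follows that $\nu([t_0,\infty))\ge1/(2y)=:2\gamma_1$.

*Step 4: growth.* Let $\omega\in[2^{-j-1},2^{-j}]$ with $2^{1-j}<t_0$. The range $t>2^{1-j}$ contributes at least $2\gamma_1$ to the integral in (19). By (2), the contribution of $t\le2^{1-j}$ exceeds $\gamma_1$ in modulus only on a set of logarithmic measure at most
$$K2^j\int_{t\le2^{1-j}}t\,\nu(dt).$$
The sum of these bounds over $j$ is at most $K\|\nu\|$. The remaining range $t_0/4\le\omega\le1$ also has bounded logarithmic measure. Hence $\operatorname{Re}\Phi(\omega+i0)\ge\gamma_1n\varepsilon\omega$ on $(0,1]$ outside a set of logarithmic measure $K$.

Finally put $\Xi=\mathbb E^*\log(1+\|\mathcal G^\partial\|)$. Jensen's inequality and (16) give
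$$d^n\,\mathbb E\|g_n\|^{-1}=\mathcal Z\,\mathbb E^*\frac1{\|g_n\|\,\mathcal G_{0n}(0)}\ge K^{-1}e^{\operatorname{Re}\Phi-2\Xi}.$$
By (18) and Fatou's lemma, $\liminf_{y\downarrow0}\Xi(\omega+iy)\le K/b$ outside a set of Lebesgue measure $b$. Within $[b,1]$ that set has logarithmic measure at most $1$. ∎

**Extended regime**: A transfer matrix $g$ amplifies an incoming wave if the phase of the wave lies in a window of width about $1/\|g\|$. In [12] the density of the potential ensures that this window is hit with comparable probability. Here the length of the path plays that role. Distances and arc lengths on $\bar{\mathbb R}=\mathbb R\cup\{\infty\}$ and in $\mathbb H$ are measured on the Riemann sphere, and $h_j$ denotes an independent copy of $g_j$.

**Lemma 6.** *For $b\in(0,1)$ there is $K_b\ge1$ such that the following holds for $\varepsilon$ small in terms of $b$ and real $z\in[b\varepsilon^3,\varepsilon^3]$. For every $q\in\bar{\mathbb R}$ and every arc $I\subset\bar{\mathbb R}$ with $|I|\ge K_b\varepsilon$,*
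$$\varepsilon\sum_{1\le j\le K_b/\varepsilon}\mathbb P\big(\text{all $j$ trees are tame},\ \|h_j\|\le K_b,\ h_jq\in I\big)\ge|I|/K_b.$$

*Proof.* Constants $K'$ in this proof depend only on $b$. By shortening $I$ we may assume that $|I|$ is below a suitable such constant.

Loads with $\alpha=\alpha_*$ lie in $[\beta_0,\beta_1]=[\alpha_*b/2,5\alpha_*]$. Put $\delta=\beta_0/8$. Apply to $q$ a light stretch with $t=2/\delta$, omitting it if $|q|\le\delta$, and then a short loaded stretch. By Lemma 1 and (6), with probability at least $1/K'$ this *entry block* has bounded norm and maps $q$ into $[\beta_0/2,2\beta_1]$. The same construction for inverse matrices gives an independent *exit block* whose inverse maps $I$ into $[-2\beta_1,-\beta_0/2]$. The lengths of the blocks depend only on $q$, $I$, $b$ and $\varepsilon$.

Pass to the coordinate $r=-1/q$. For some $Y\ge1$ depending on $b$, the image of $q$ is a point $r_0\in[-Y,-1/Y]$. The preimage of $I$ is an interval $I_0\subset[1/Y,Y]$ of length $\lambda\ge|I|/K'\ge4\varepsilon$. In this coordinate $V(\varepsilon)$ is the shift $r\mapsto r+\varepsilon$, and $U(s)$ with small $s>0$ is $r\mapsto r/(1-sr)\ge r$.

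Take two further independent stretches, with $t=3Y$ and $t=1/(2Y)$, and assume that both are light with a small $\theta$. Apply the factors of the first to $r_0$ one at a time. This gives points $r_0<r_1<\cdots$ that pass $Y$, with $r_{k+1}\ge r_k+\varepsilon$. The set $J=\bigcup_k[r_k+\varepsilon,r_{k+1})$ has length at most $K'\theta$.

Apply the inverse factors of the second stretch to $I_0$ one at a time. This gives intervals $I_{k'}\subset[0,Y]$ with lengths in $[\lambda/2,2\lambda]$, whose endpoints move left by at least $\varepsilon$ at each step. So no point lies in more than $3\lambda/\varepsilon$ of them.

The interval $I_{k'}$ contains at least $|I_{k'}\setminus J|/\varepsilon-1$ of the points $r_k$. For small $\theta$, the number of pairs $(k,k')$ with $r_k\in I_{k'}$ is therefore at least
$$\frac1{2Y\varepsilon}\cdot\frac\lambda{4\varepsilon}-\frac{3K'\theta\lambda}{\varepsilon^2}\ge\frac\lambda{16Y\varepsilon^2}.$$
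For a fixed pair, join the entry block, the $k$ factors, the $k'$ factors and the exit block. Without any conditioning, the product has the law of $h_j$ with $j=j_0+k+k'$, where $j_0$ is the total length of the two blocks. When $r_k\in I_{k'}$, it maps $q$ into $I$ and has bounded norm. Each $j$ arises from at most $K'/\varepsilon$ pairs. Taking the expectation of the number of pairs proves the lemma. ∎

For $q$ in the closed upper half-plane put $\iota(q)=\operatorname{Im}q/(1+|q|^2)$. This is comparable to the distance from $q$ to $\bar{\mathbb R}$. If $q=u_1/u_2$, then $\iota(q)=\operatorname{Im}(u_1\bar u_2)/|u|^2$, so for $g\in\mathcal S$
$$\iota(gq)\ge\iota(q)\,|u|^2/|gu|^2.\tag{20}$$

**Lemma 7.** *For $b\in(0,1)$ there is $K_b'$, and for each $M\ge1$ there is then $\rho>0$, with the following property. Let $\varepsilon$ be small in terms of $b$ and $M$, let $\Omega\in[b\varepsilon^3,\varepsilon^3]$, and let $\eta>0$ be small in terms of all these. For every $g\in\mathcal S$ with $\|g\|\le M$ and every $q\in\mathbb H$ with $\iota(q)\le\rho$,*
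$$\varepsilon\sum_{1\le j\le K_b'/\varepsilon}\mathbb P\big(\iota(gh_jq)\ge2\iota(q)\big)\ge\frac1{K_b'\|g\|}.$$

*Proof.* Put $\Lambda=4K_b$, and assume first that $\|g\|\ge4\Lambda$. We claim that there is $\rho'>0$, depending on $b$ and $M$, with the following property. Each such $g$ has an arc $I$ of length at least $1/(K\Lambda\|g\|)$ such that
$$\iota(gq')\ge\Lambda^2\iota(q')\qquad\text{for all }q'\in\mathbb H\text{ within }\rho'\text{ of }I.\tag{21}$$
By compactness it suffices to prove this for $g$ near a fixed $g_0\in\mathcal S$ with $\|g_0\|\ge4\Lambda$.

If $g_0$ is real, consider the real unit vectors $u$ within angle $1/(4\Lambda\|g_0\|)$ of its most contracted direction. They satisfy $|g_0u|\le1/(2\Lambda)$. So (21) follows from (20) by continuity.

If $g_0$ is not real, it maps $\mathbb H$ onto a proper subdisc, whose boundary meets $\bar{\mathbb R}$ in at most one point. Let $I$ be a closed half of $\bar{\mathbb R}$ that avoids the preimage of that point. Near $I$ the left side of (21) is bounded below, while the right side is at most $K\Lambda^2\rho'$. This proves the claim.

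Apply Lemma 6 at $z=\Omega$ to $I$ and to the point of $\bar{\mathbb R}$ nearest to $q$. For fixed $\varepsilon$ there are finitely many tame trees, and their functions $m$ are continuous at $\Omega$. Thus for small $\rho$ and $\eta$, on the event of Lemma 6, the matrix $h_j$ at $\Omega+i\eta$ has norm at most $2K_b$ and maps $q$ to within $\rho'$ of $I$. By (20) and (21),
$$\iota(gh_jq)\ge\Lambda^2(2K_b)^{-2}\iota(q)\ge2\iota(q).$$
This proves the lemma when $\|g\|\ge4\Lambda$.

If $\|g\|<4\Lambda$, first append a light stretch with $t=32\Lambda^2$. Its probability is bounded below in terms of $b$, and its matrix $h$ has bounded norm with $\|h\|\ge16\Lambda^2$. Then $\|gh\|\ge\|h\|/\|g\|\ge4\Lambda$. Apply the first case to $gh$, enlarging $M$ if necessary, and use $\|g\|\ge1$. ∎

*Proof of part (iii).* Fix $b$. Take $n=\lceil R_b/\varepsilon\rceil$, with $R_b$ so large that Lemma 5 applies and the right side of (15) exceeds $8K_b'^2+2$. Put $M=e^{R_b+1}\ge d^n$, and take $\rho$ from Lemma 7. For $\Omega$ outside the exceptional set of Lemma 5 there are arbitrarily small $\eta$ with
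$$d^n\,\mathbb E\big[\|g_n\|^{-1};\,\|g_n\|\le M\big]\ge8K_b'^2.\tag{22}$$
Write $\iota_x=\iota(m_x/\varepsilon)$, which is positive. We claim that at such $\eta$
$$\mathbb P(\iota_o>\rho)\ge\delta\varepsilon,\tag{23}$$
where $\delta>0$ depends only on $b$. As in [12], the argument compares quantiles.

Suppose (23) fails. Choose $t>0$ with $\mathbb P(\iota_o>t)\le2\delta\varepsilon\le\mathbb P(\iota_o\ge t)$. Then $\mathbb P(t\le\iota_o\le\rho)\ge\delta\varepsilon$. Call $x$ a *seed* if $t\le\iota_x\le\rho$ and an independent coin at $x$ succeeds, the coin being chosen to make this probability exactly $\delta\varepsilon$. Let $\mathcal N_j$ count the seeds $x$ with $|x|=n+j$ and $\iota_o\ge2\iota_x$.

By (1), Lemma 7 and (22), the sum of $\mathbb E\mathcal N_j$ over $1\le j\le K_b'/\varepsilon$ is at least $8K_b'\delta$. So some $j$ has $\mathbb E\mathcal N_j\ge8\delta\varepsilon$. Given the first $n+j$ generations, distinct vertices of generation $n+j$ are seeds independently. Therefore
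$$\mathbb E\mathcal N_j(\mathcal N_j-1)\le(\delta\varepsilon)^2(n+j+1)\,d^{2(n+j)}\le\delta\varepsilon$$
if $\delta$ is small in terms of $b$. It follows that
$$\mathbb P(\iota_o\ge2t)\ge\mathbb P(\mathcal N_j\ge1)\ge\mathbb E\mathcal N_j-\mathbb E\mathcal N_j(\mathcal N_j-1)\ge7\delta\varepsilon.$$
This contradicts the choice of $t$ and proves (23).

For almost every $\Omega$, almost surely all $m_v(\Omega+i0)$ exist and differ from $0$, $1$ and $\infty$. Since $\operatorname{Im}G(o,o)\ge\iota_o/\varepsilon$, letting $\eta\to0$ in (23) gives
$$\mathbb P\big(\operatorname{Im}G(o,o;\Omega+i0)\ge\rho/\varepsilon\big)\ge\delta\varepsilon.\tag{24}$$
By (3), the boundary value $m_o$ has positive imaginary part exactly when that of some child does. The probability $Q'$ of this event is positive and solves $1-Q'=e^{-dQ'}$, so $Q'=Q$. Finite trees have real boundary values, and hence $\Omega\in\mathcal E$. The exceptional set has logarithmic measure at most $K_0$. ∎

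*Proof of part (i).* Take $b=e^{-K_0-1}$. Then (24) holds on a subset of $[b\varepsilon^3,\varepsilon^3]\cap\mathcal E$ of logarithmic measure at least $1$, and thus of Lebesgue measure at least $b\varepsilon^3$. By Fubini's theorem, almost every infinite tree has absolutely continuous spectrum there. In particular $\Omega_0\ge b\varepsilon^3$. Integrating (24) and dividing by $Q\le2\varepsilon$ gives
$$\mathbb E\big[\mu_{\rm ac}(\mathbb R)\,\big|\,|T|=\infty\big]\ge\frac{\rho\,\delta\,b}{2\pi}\,\varepsilon^2.$$
Part (ii) gives $\Omega_0\le A\varepsilon^3$. Finally $\mu([0,\Omega])\le\Omega\,G(o,o;0)=\Omega/C$, so Lemma 4 yields
$$\Delta_{\rm nonloc}(\infty)\le\mathbb E\big[\mu([0,\Omega_0])\,\big|\,|T|=\infty\big]\le KA\varepsilon^2.\tag{25}$$
Adjusting $a$ and $A$ completes the proof. ∎

**Discussion**: Near the threshold, the percolating cluster has a mobility edge in the sense that its continuous spectrum is nonempty and terminates. The edge lies at the phonon–fracton crossover, $\Omega_0\asymp(c-\frac12)^3$. By (25), extended states make up a fraction of the states below the edge that stays bounded away from zero as $c\downarrow\frac12$. Their number per node of the whole graph is of order $\varepsilon^3$, which is also the order of the number of independent cycles per node.

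This differs from the behaviour of the adjacency operator found in [11], where absolutely continuous spectrum appears only at a finite distance above the threshold. The difference enters our proof through the conservation law (14). It makes $\Omega=0$ marginal for resonant delocalisation however small $\varepsilon$ is, and the positivity of $\nu$ in (19) then favours extended states.

All statements concern the infinite cluster, with $N\to\infty$ taken first. We have not shown that $\Omega_0/\varepsilon^3$ converges. Nor have we excluded localised windows or singular continuous spectrum below $\Omega_0$: part (iii) only bounds the logarithmic measure of the energies in $[b\varepsilon^3,\varepsilon^3]$ that lack absolutely continuous spectrum.
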